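\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\mathit{poly}}
\newcommand{\red}{\mathit{red}}

\title{Craig Interpolation for Presburger Constraints\\ without Refutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\spnewtheorem*{soundness}{Soundness}{\itshape}{}
\maketitle

\begin{abstract}
Complete interpolation procedures for quantifier-free Presburger arithmetic
eliminate quantifiers or annotate a refutation, and both steps can be
exponentially expensive. We show that neither is needed for {\em
conjunctions} of equality, inequality and stride constraints. An inconsistent
pair of length $n$ has an interpolant of length $O(n^2)$ that is computable
in polynomial time from the pair alone. As in the refutation-based method of
Brillout, Kroening and Wahl, it may quantify over finite ranges. Avoiding
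these quantifiers is a propositional problem: a Boolean circuit that
separates the conjunctions on integers of a certain polynomial bit width
lifts, with polynomial overhead, to an interpolant over all integers, written
as a circuit over inequalities and remainder tests. Hence conjunctions have
polynomial-size interpolants of this form if and only if propositional logic
has polynomial-size circuit interpolants, and computing one is
fixed-parameter tractable in the number of local variables of either side.
For formulas with arbitrary Boolean structure we obtain interpolants that are
decision trees of polynomial depth, though possibly of exponential size.
\end{abstract}

\section{Introduction}\label{intro}

When two formulas $A$ and $B$ cannot hold together, a {\em Craig interpolant}
is a consequence of $A$ that still contradicts $B$ and mentions only their
common variables~\cite{craig}. Model checkers use interpolants to approximate
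sets of reachable states and to refine abstractions~\cite{mcm03,mcm06}.

For conjunctions of linear constraints over the rationals, linear programming
finds an interpolant in polynomial time, and no proof has to be
supplied~\cite{rs07}. Programs, however, compute with integers, and the
matching theory is {\em quantifier-free Presburger arithmetic} (QFP).
Brillout, Kroening and Wahl~\cite{bkw} presented an interpolation method for
conjunctions of QFP constraints. It annotates a refutation found by the Omega
test, takes time polynomial in the size of that refutation, and returns a
formula that may quantify over finite sets of integers. Such a bound says
little in terms of the input: unless $\mathrm{NP}=\mathrm{coNP}$, no proof
system has short refutations of all inconsistent conjunctions.

\paragraph{Contribution}

We remove the refutation from the bound. Let $n$ be the length of the
inconsistent pair $(A,B)$, with numbers written in binary.
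\begin{enumerate}
\item For conjunctions, an interpolant of length $O(n^2)$ in the output
language of~\cite{bkw} can be computed in time polynomial in $n$
(Theorem~\ref{thm:main}). It is true on one side of a slab, false on the
other, and periodic inside, with a single modulus of $O(n)$ bits.

\item The finite ranges in this interpolant can be exponentially large, as can
those in~\cite{bkw}. We determine the cost of doing without them. For
conjunctions, every circuit that separates $A$ from $B$ on integers of a
certain polynomial width lifts to a quantifier-free interpolant over $\Z$,
with additive polynomial overhead (Theorem~\ref{thm:lift}). The result uses
shared subformulas and remainders modulo one constant. Thus polynomial-size
interpolants of this kind always exist if and only if they do in
propositional logic. Unconditionally, one can be computed in time
$k^{O(k)}\poly(n)$ if either side has at most $k$ local variables or at most
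$k$ inequalities.

\item Every inconsistent pair of QFP formulas, whatever its Boolean structure,
has an interpolant that is a decision tree of polynomial depth with tests of
polynomial length (Theorem~\ref{thm:tree}). We bound only the depth of this
tree by a polynomial, and following a path uses an NP oracle.
\end{enumerate}
The quadratic length, the fixed-parameter bound and the polynomial depth are
all unattainable by quantifier elimination (Section~\ref{qe}).

\paragraph{Related work}

Polynomial-time integer interpolation was known for fragments, such as linear
equations and modular equations~\cite{jcg}. Later procedures for the full
theory work on sequent proofs~\cite{bkrw}, on a tailored branch-and-bound
search~\cite{klr}, on cutting-plane proofs~\cite{gls}, or on resolution proofs
with mixed literals~\cite{chn}; see~\cite{ruemmer} for a survey. For $0/1$
variables, cutting-plane proofs yield interpolating circuits of polynomial
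size~\cite{pudlak}, and trees that branch on arbitrary linear terms yield
circuits of quasi-polynomial size~\cite{gp}. These bounds are relative to the
refutation, and both papers exhibit pairs that need refutations of size
$2^{n^{\Omega(1)}}$. Without a refutation, one can eliminate the local
variables in exponential time~\cite{haase}, or use parametric integer
programming, which is polynomial in fixed dimension~\cite{es}. Bounded bit
widths are an established tool for {\em deciding} QFP~\cite{sb}, and
propositional interpolants have been lifted to fixed-width words
in~\cite{kw}.

We borrow several ideas. Discarding unbounded inequalities is Bromberger's
double-bounded reduction~\cite{bromberger}. Kroening et al.~\cite{klr} reach
rational and equational problems by case splits, and slabs occur in the
partial interpolants of~\cite{chn}. Separating disjoint cosets by a congruence
is classical; see~\cite{jcg,cg}. Our step is to let one short modulus serve
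all of the exponentially many cases. Section~\ref{boolean} combines the affine
witnesses of Haase et al.~\cite{haase}, the decomposition of Frank and
Tardos~\cite{ft}, and an arithmetic version of the certificate argument of
Blum and Impagliazzo~\cite{bi}. Over the reals, where congruences play no
role, shallow linear decision trees and transfer theorems appear
in~\cite{mah,fk}.

\paragraph{Outline}

Section~\ref{prelim} fixes notation and collects the tools.
Section~\ref{conj} constructs the interpolant for conjunctions, and
Section~\ref{lift} shows how to avoid its finite quantifiers.
Section~\ref{boolean} treats arbitrary formulas. Section~\ref{qe} compares the
bounds with quantifier elimination.

\section{Preliminaries}\label{prelim}

\subsection{Craig Interpolants}

Variables of formulas range over $\Z$. For a pair $(A,B)$, we write $z$ for
the tuple of common variables, and $x$ and $y$ for the variables {\em local}
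to $A$ and to $B$. The {\em projection} $\pi(A)$ is the set of values of $z$
that extend to a model of $A$, and $\pi(B)$ is defined likewise. The pair is
{\em inconsistent} if these sets are disjoint.

\begin{definition}\label{def:int}
An {\em interpolant} for an inconsistent pair $(A,B)$ is a formula $I$ such
that (1) $A\models I$, (2) $I\wedge B\models\bot$, and (3) all free variables
of $I$ belong to $z$.
\end{definition}

Inconsistency is a promise on the input. Our algorithms do not check it.

\subsection{Quantifier-free Presburger Arithmetic}

A {\em term} $t$ is an affine expression with integer coefficients. A {\em
constraint} is an equality $t=0$, an inequality $t\le0$, or a {\em stride}
$d\mid t$ with a constant $d\ge2$. A {\em QFP formula} is a Boolean
combination of constraints, and a {\em conjunction} is a conjunction of
constraints. All inputs are QFP formulas. Interpolants come in three formats.
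\begin{itemize}
\item A formula {\em with finite quantifiers} may also contain
$\exists s\in\{0,\ldots,c\}$ for constants $c$. This is the format
of~\cite{bkw}.

\item A {\em test} is an inequality or a condition $(t\bmod d)\le c$ with
constants $0\le c<d$. The latter is equivalent to
$\exists s\in\{0,\ldots,c\}.\ d\mid t-s$. A {\em test circuit} is a Boolean
circuit whose inputs are tests, that is, a quantifier-free formula with shared
subformulas and unnested remainders. Its size is the number of gates plus the
total length of the tests.

\item A {\em test tree} is a finite binary decision tree with tests at the
inner nodes and truth values at the leaves.
\end{itemize}

\begin{lemma}\label{lem:digits}
Let $d\ge2$ and $\ell=\lceil\log_2d\rceil$. The value $t\bmod d$ can be
computed in polynomial time from the outcomes of the $\ell$ tests
$(2^jt\bmod d)\le\lfloor(d-1)/2\rfloor$, where $0\le j<\ell$.
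\end{lemma}

\begin{proof}
Let $\zeta=t\bmod d$. Test $j$ holds exactly if digit $j+1$ after the binary
point of $\zeta/d$ is $0$. The tests thus give
$h=\lfloor2^\ell\zeta/d\rfloor$, and $\zeta=\lceil hd/2^\ell\rceil$ because
$d\le2^\ell$. \qed
\end{proof}

\subsection{Systems of Inequalities}\label{systems}

In a conjunction we replace each stride $d\mid t$ by $t-d\sigma=0$, with a
fresh local variable $\sigma$, and then each equality by two inequalities.
The projections do not change. A pair of conjunctions becomes a system
\[
t_i(v)\;=\;W_iv+c_i\;\le\;0\qquad(1\le i\le m),\qquad v=(x,z,y),
\]
in which each row belongs to $A$ or to $B$. Every subdeterminant of $W$ has
absolute value at most $\prod_{i,j}(1+|W_{ij}|)=2^{O(n)}$. We fix a power of
two $\Delta=2^{O(n)}$, at least $2$ and depending only on $n$, that bounds the
numbers of rows and columns, all $|c_i|$, and the absolute values of all
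subdeterminants. Norms are maximum norms.

A {\em pivot block} of a matrix $X$ is a nonsingular submatrix
$X_{\alpha\beta}$, with rows $\alpha$ and columns $\beta$, whose order is the
rank of $X$. The empty matrix has determinant $1$. We use the following facts
about integer matrices $X$ and integer vectors $b$. The first three can be
found in~\cite{schrijver}.
\begin{description}
\item[(F1)] By Cramer's rule, the kernel of $X$ has a basis of integer vectors
whose nonzero entries are subdeterminants of $X$, up to sign. If $b$ is in the
rational column span of $X$, then $Xv=|\det X_{\alpha\beta}|\cdot b$ has an
integer solution.

\item[(F2)] In polynomial time one can either write $b$ as a nonnegative
combination of linearly independent rows of $X$, or find an integer vector $r$
with $Xr\le0$ and $b\cdot r>0$. If $Xv\le b$ has a rational solution, one can
find in polynomial time a pivot block for which
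$v_\beta=X_{\alpha\beta}^{-1}b_\alpha$, padded with zeros, is a solution.

\item[(F3)] In polynomial time one can decide whether $Xv=b$ has an integer
solution, and compute one together with a basis of the integer kernel. One can
also compute a unimodular $U$ such that $XU$ has only $\mathrm{rank}(X)$
nonzero columns.

\item[(F4)] Let $X$ have $k$ columns and subdeterminants of absolute value at
most $\Delta$. If $Xv\le b$ has an integer solution, then every rational
solution is within distance $k\Delta$ of an integer solution~\cite{cgst}.

\item[(F5)] Given $a\in\mathbb{Q}^e$ and a rational $0<\varepsilon<1$, one can
find in polynomial time $p\in\Z^e$ and an integer
$1\le q\le2^{e^2}\varepsilon^{-e}$ with $\|qa-p\|\le\varepsilon$~\cite{lll}.
\end{description}
We also use that a deterministic computation of $\tau$ steps can be turned
into a Boolean circuit in time $\poly(\tau)$.

\section{Conjunctions of Constraints}\label{conj}

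In this section and the next, $(A,B)$ is an inconsistent pair of conjunctions
in the form of Section~\ref{systems}. We first discard the inequalities that
cannot contribute to the inconsistency (Section~\ref{core}). The others remain
inconsistent when read modulo a suitable number (Section~\ref{modulus}), which
gives the interpolant (Section~\ref{interp}).

\subsection{Eliminating Unbounded Inequalities}\label{core}

\begin{lemma}\label{lem:core}
In polynomial time one can compute integer vectors $\lambda$ and $r$ such that
$0\le\lambda_i\le\Delta^2$ and $\sum_i\lambda_iW_i=0$, and such that $W_ir=0$
if $\lambda_i>0$ and $W_ir\le-1$ if $\lambda_i=0$.
\end{lemma}

\begin{proof}
For each $i$, apply (F2) to $-W_i$ and the other rows of $W$. In the first
outcome, Cramer's rule gives an integer vector $\lambda^i\ge0$ with entries at
most $\Delta$, with $\lambda^i_i>0$, and with $\sum_j\lambda^i_jW_j=0$. The
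second outcome is an integer vector $r^i$ with $Wr^i\le0$ and $W_ir^i\le-1$.
Let $\lambda$ and $r$ be the sums of the vectors of each kind. Every $i$ has
$\lambda_i>0$ or $W_ir\le-1$. The sum $\sum_i\lambda_iW_ir$ is zero and has no
positive summand, so $\lambda_i>0$ implies $W_ir=0$. \qed
\end{proof}

The rows with $\lambda_i>0$ form the {\em core}. We write $A^\circ$ and
$B^\circ$ for the core rows of $A$ and $B$, and define
\begin{equation}\label{eq:T}
K=-\sum_i\lambda_ic_i,\qquad T=\sum_{i\in A^\circ}\lambda_it_i,
\qquad\mbox{so that}\qquad\sum_{i\in B^\circ}\lambda_it_i=-K-T .
\end{equation}
The last two equations show that $T$ contains neither $y$ nor $x$. They also
give $A\models T\le0$ and $B\models T\ge-K$. If $K<0$, then $T\le0$ is an
interpolant that meets the bounds of Theorems~\ref{thm:main}
and~\ref{thm:lift}. We therefore assume $K\ge0$, and note that $K\le\Delta^4$.
The {\em slab} is the set of $z$ with $-K\le T(z)\le0$.

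\begin{lemma}\label{lem:slab}
Claims (a) and (b) hold for $A$, and likewise for $B$.
\begin{description}
\item[\textit{(a)}] If $(x,z)\models A$ and $z$ is in the slab, then
$-K\le t_i(x,z)\le0$ for all $i\in A^\circ$.
\item[\textit{(b)}] If $(x,z)$ satisfies $A^\circ$ and the integer $N\ge0$ is
at least $t_i(x,z)$ for all rows $i$ of $A$, then
$(x+Nr_x,\,z+Nr_z)\models A$.
\item[\textit{(c)}] The core has no integer solution.
\end{description}
\end{lemma}

\begin{proof}
In the slab, the sums over $A^\circ$ and $B^\circ$ in~(\ref{eq:T}) are both at
least $-K$. In a model of the respective side no summand is positive, so
$t_i\ge\lambda_it_i\ge-K$. This is (a). Adding $Nr$ leaves the core terms
unchanged and lowers all other terms by at least $N$, which gives (b). For
large $N$, it would turn a solution of the core into a model of $A\wedge B$,
which gives (c). \qed
\end{proof}

\subsection{Choosing the Modulus}\label{modulus}

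Let $C$ consist of the core rows of $W$, and let $\delta\le\Delta$ be the
absolute determinant of a pivot block of $C$. For an integer $R\ge1$ put
\[
D(R)=\delta\cdot(\Delta^2R+1),
\]
and observe that $D(R)>2R$.

\begin{lemma}\label{lem:mod}
Let $u$ and $v$ be integer vectors with $\|u\|\le R$ and
$u\equiv Cv\pmod{D(R)}$. Then $u=Cv'$ for some integer vector $v'$.
\end{lemma}

\begin{proof}
Write $u=Cv+D(R)u'$. By (F1), the left kernel of $C$ has a basis of integer
vectors $\kappa$ with $\|\kappa\|\le\Delta$. Each of them satisfies
\[
D(R)\,|\kappa\cdot u'|=|\kappa\cdot u|\le\Delta^2R<D(R),
\]
so $\kappa\cdot u'=0$. Hence $u'$ is in the column span of $C$, and
$\delta u'=Cv''$ for an integer vector $v''$ by (F1). Take
$v'=v+(\Delta^2R+1)v''$. \qed
\end{proof}

\subsection{Interpolation for Conjunctions}\label{interp}

Let $D=D(K+\Delta)$. Inside the slab we evaluate the core of $A$ modulo $D$,
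so that its local variables have a finite range:
\begin{equation}\label{eq:I}
\begin{aligned}
\Pi&\;:=\;\exists x\in\{0,\ldots,D-1\}^{|x|}.\
\bigwedge_{i\in A^\circ}\exists s_i\in\{0,\ldots,K\}.\ D\mid t_i(x,z)+s_i\,,\\
I&\;:=\;T\le0\ \wedge\ (T+K+1\le0\ \vee\ \Pi)\,.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Given an inconsistent pair of conjunctions of length $n$, one can compute in
time $\poly(n)$ an interpolant with finite quantifiers of length $O(n^2)$.
\end{theorem}

\begin{soundness}
We check Definition~\ref{def:int} for the formula $I$ in~(\ref{eq:I}).
Condition 3 holds because $T$ contains only common variables.

For condition 1, let $(x,z)\models A$. Then $T(z)\le0$. If $T(z)<-K$ we are
done. Otherwise Lemma~\ref{lem:slab}(a) applies, and $\Pi$ is witnessed by
$x\bmod D$ and $s_i=-t_i(x,z)$.

For condition 2, suppose that $z$ satisfies $I$ and $(y,z)\models B$. Then $z$
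is in the slab, so $\Pi$ holds with some witness $x$. Put $v=(x,z,y)$. For
every core row $i$ there is an $s_i\in\{0,\ldots,K\}$ with
$t_i(v)\equiv-s_i\pmod D$. For $A^\circ$ this is what $\Pi$ says, and for
$B^\circ$ it follows from Lemma~\ref{lem:slab}(a). The vector $u$ with
$u_i=-s_i-c_i$ satisfies $\|u\|\le K+\Delta$ and $u\equiv Cv\pmod D$.
Lemma~\ref{lem:mod} gives an integer vector $v'$ with $t_i(v')=-s_i\le0$ for
all core rows. This contradicts Lemma~\ref{lem:slab}(c).
\end{soundness}

\paragraph{Time complexity}
The construction takes $m$ applications of (F2) and one Gaussian elimination.
The formula has $O(n)$ symbols and numbers. Each number is bounded by a fixed
power of $\Delta$ and so has $O(n)$ bits. \qed

\begin{example}\label{ex:one}
We add one constraint to an example from~\cite{chn}. Let $A$ be
$z_1\le2x\le z_2\wedge x\ge5$ and let $B$ be $z_2\le2y+1\le z_1$. The terms
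are
\[
z_1-2x,\qquad2x-z_2,\qquad5-x,\qquad z_2-2y-1,\qquad2y+1-z_1 .
\]
We may take $\lambda=(1,1,0,1,1)$ and $r=(1,2,2,1)$. The constraint $x\ge5$ is
discarded, $K=0$ and $T=z_1-z_2$. The core has rank $3$, so every pivot block
uses the column of $x$ or of $y$, and $D$ is even. Thus $I$ is equivalent to
$z_1\le z_2\wedge(z_1<z_2\vee2\mid z_1)$. \qed
\end{example}

Lazy abstraction needs interpolants for all cuts of a path, and they must fit
together~\cite{mcm06}. Our construction has this property.

\begin{corollary}
Let $A_1\wedge\cdots\wedge A_\ell$ be an unsatisfiable conjunction. Compute
$\lambda$, $K$ and $D$ once, and let $I_j$ be the above interpolant for the
cut after $A_j$. Then $I_j\wedge A_{j+1}\models I_{j+1}$.
\end{corollary}

\begin{proof}
Assume $I_j\wedge A_{j+1}$. The difference $T_{j+1}-T_j$ is the sum of
$\lambda_it_i$ over $A_{j+1}$, so $T_{j+1}\le T_j\le0$. This settles the cases
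$K<0$ and $T_{j+1}<-K$. Otherwise $T_j\ge-K$, so $\Pi_j$ holds, and the core
terms of $A_{j+1}$ lie between $T_{j+1}-T_j\ge-K$ and $0$. The variables bound
in $\Pi_j$ do not occur in $A_{j+1}$. Their witnesses, together with the newly
local variables reduced modulo $D$, therefore witness $\Pi_{j+1}$. \qed
\end{proof}

\section{Interpolants without Finite Quantifiers}\label{lift}

Expanding the quantifiers in~(\ref{eq:I}) can take exponential space. We now
show that their work can be done by any solution of a finite separation
problem.

\begin{definition}
A {\em $w$-bit separator} for $(A,B)$ is a Boolean circuit $J$ that reads $z$
as a tuple of signed $w$-bit integers. It must accept if $z$ extends to a
model of $A$ with $w$-bit values, and reject if $z$ extends to a model of $B$
with $w$-bit values. Terms are evaluated in $\Z$, without overflow.
\end{definition}

A separator says nothing about large values of $z$. We move each such value to
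a small one, using only its remainder modulo a fixed number.

\subsection{Reduction to Small Values}

Write the linear parts of $A^\circ$ and $B^\circ$ as $Mx+Gz$ and $Py+Hz$. Fix
a pivot block $M_{\alpha\beta}$ of $M$, with absolute determinant $\delta_M$,
and let $M_\beta$ consist of the columns $\beta$ of $M$. For an integer vector
$u$ define
\[
\red_M(u)=u-M_\beta\,\lfloor M_{\alpha\beta}^{-1}u_\alpha\rfloor .
\]
Define $\delta_P$ and $\red_P$ in the same way. In this section we put
\[
R_0=K+\Delta,\qquad R=3\Delta^4R_0,\qquad D=D(R),\qquad E=\delta_M\delta_PD .
\]

\begin{lemma}\label{lem:red}
The following hold for $M$, and likewise for $P$.
\begin{description}
\item[\textit{(a)}] If $u\equiv u'\pmod E$, then
$\red_M(u)\equiv\red_M(u')\pmod D$.
\item[\textit{(b)}] If $\|u+Mx\|\le R_0$ for some $x$, then
$\|\red_M(u)\|\le R$.
\end{description}
\end{lemma}

\begin{proof}
The matrix $\delta_MM_{\alpha\beta}^{-1}$ is integral. In (a), the entries of
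$M_{\alpha\beta}^{-1}(u-u')_\alpha$ are therefore integer multiples of $D$,
and the claim follows. For (b), consider the linear map
$L(u)=u-M_\beta M_{\alpha\beta}^{-1}u_\alpha$. It vanishes on the columns of
$M_\beta$, hence on all columns of $M$. The entries of $M$ and of
$M_{\alpha\beta}^{-1}$ have absolute value at most $\Delta$, so
$\|L(u)\|=\|L(u+Mx)\|\le R_0+\Delta^4R_0$. Finally,
$\red_M(u)=L(u)+M_\beta f$ for a vector $f$ of fractional parts, and
$\|M_\beta f\|\le\Delta^2$. \qed
\end{proof}

The algorithm of (F3) has outputs of polynomial length. We can thus fix a
bound $S=2^{\poly(n)}$ with two properties. First, the solution $(x',z',y')$
that it returns for a solvable system $Cv=u$ with $\|u\|\le R$ has norm at
most $S$. Second, for every such $z'$ and every $u^0$ with $\|u^0\|\le R_0$,
each of the systems $Mx=u^0-Gz'$ and $Py=u^0-Hz'$ has an integer solution of
norm at most $S$ if it has one at all. Let $N=\Delta^2S+\Delta$, which bounds
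every $|t_i|$ on vectors of norm at most $S$. Choose a polynomial $w=w(n)$
such that all integers of absolute value at most $S+N\|r\|$ fit into $w$ bits.

Given a $w$-bit separator $J$, the procedure $\mbox{\sc Lift}(\zeta)$ acts on
a vector $\zeta$ of remainders modulo $E$ as follows.
\begin{enumerate}
\item Compute $u_A\equiv\red_M(G\zeta)$ and $u_B\equiv\red_P(H\zeta)$ modulo
$D$, with all entries in $[-D/2,D/2)$.
\item If $\|u_A\|>R$, return $\bot$. Otherwise, if $\|u_B\|>R$, return $\top$.
\item Use (F3) to solve $Mx'+Gz'=u_A$ and $Py'+Hz'=u_B$ simultaneously.
\item Return $J(z'+Nr_z)$.
\end{enumerate}
Step 3 always succeeds. By the definition of $\red$, the vector $(u_A,u_B)$ is
congruent modulo $D$ to $Cv$ for some integer vector $v=(x,\zeta,y)$. Its norm
is at most $R$, so Lemma~\ref{lem:mod} applies.

\subsection{Interpolation from a Separator}

\begin{theorem}\label{thm:lift}
There is a polynomial $w$ with the following property. Given an inconsistent
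pair of conjunctions of length $n$ and a $w(n)$-bit separator with $s$ gates,
one can compute in polynomial time a test circuit of size $s+\poly(n)$ that is
an interpolant over $\Z$. Its tests do not depend on the separator.
\end{theorem}

\begin{soundness}
The interpolant is
\[
T\le0\ \wedge\ \bigl(T+K+1\le0\ \vee\ \mbox{\sc Lift}(z\bmod E)\bigr).
\]
It has only common variables, and it is correct outside the slab. Let $z$ be
in the slab and let $\zeta=z\bmod E$.

Suppose $(x,z)\models A$ and put $u^0=Mx+Gz$. Lemma~\ref{lem:slab}(a) gives
$\|u^0\|\le R_0$. By Lemma~\ref{lem:red}, the vector $\red_M(Gz)$ has norm at
most $R<D/2$ and is congruent to $u_A$ modulo $D$. It is therefore equal to
$u_A$, and step 2 does not return $\bot$. If step 2 returns $\top$, we are
done. Otherwise the three differences
\[
u^0-Gz,\qquad Gz-u_A,\qquad u_A-Gz'
\]
are integer combinations of the columns of $M$, and so is their sum. Hence
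$Mx''+Gz'=u^0$ for an integer vector $x''$, which we may take with
$\|x''\|\le S$. The terms of $A^\circ$ have the same values at $(x'',z')$ as
at $(x,z)$. By Lemma~\ref{lem:slab}(b), $(x''+Nr_x,\,z'+Nr_z)$ is a model of
$A$. Its values fit into $w$ bits, so $J$ accepts in step 4.

Suppose instead that $(y,z)\models B$. The same argument with $P$ and $H$
gives $\|u_B\|\le R$, so step 2 does not return $\top$. If step 4 is reached,
the argument also shows that $z'+Nr_z$ extends to a $w$-bit model of $B$, so
$J$ rejects.
\end{soundness}

\paragraph{Time complexity}
The number $E$ has $O(n)$ bits. By Lemma~\ref{lem:digits}, the bits of $\zeta$
are computable in polynomial time from $O(n^2)$ fixed tests. Apart from one
call to $J$, {\sc Lift} runs in polynomial time. We turn these computations
into circuits and attach one copy of $J$. \qed

\begin{example}
In Example~\ref{ex:one} the slab is the line $z_1=z_2$. Let $z$ lie on it, and
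let $p=z_1\bmod2$. With the first rows of $M$ and $P$ as pivot blocks, step 1
gives $u_A=u_B=(-p,p)$. Step 3 may return $x'=y'=0$ and $z'=(-p,-p)$. The
separator is then consulted at $(2N-p,\,2N-p)$. The shift is needed because
$(0,0)\notin\pi(A)$, so $J$ is free to reject that point. \qed
\end{example}

\subsection{Consequences}

Let $A_w$ and $B_w$ be the usual polynomial-size CNF encodings of $A$ and $B$
on $w(n)$-bit values, without overflow and with disjoint auxiliary variables.
They share only the bits of $z$, so a propositional interpolant for them is a
separator. A resolution refutation of $A_w\wedge B_w$ with $s$ lines yields
such an interpolant with $O(s)$ gates~\cite{pudlak}. A bit-level refutation
therefore gives an interpolant over all of $\Z$ of size $O(s)+\poly(n)$. More
generally, we obtain an equivalence.

\begin{corollary}\label{cor:equiv}
The following statements are equivalent.
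\begin{description}
\item[\textit{(1)}] Inconsistent pairs of propositional CNF formulas have
interpolants that are Boolean circuits of polynomial size.
\item[\textit{(2)}] Inconsistent pairs of conjunctions have interpolants that
are test circuits of polynomial size.
\end{description}
\end{corollary}

\begin{proof}
Given (1), interpolate $(A_w,B_w)$ and apply Theorem~\ref{thm:lift}. Given
(2), write each clause as an inequality over variables restricted to
$\{0,1\}$. In the resulting interpolant, replace each test by a
polynomial-size circuit that evaluates it on $0/1$ inputs. \qed
\end{proof}

Statement (1) implies
$\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$~\cite{mundici}. Unless
this inclusion holds, the finite quantifiers in Theorem~\ref{thm:main} cannot
be avoided at polynomial cost. They can be avoided cheaply when one of the two
sides is simple, however complicated the other is.

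\begin{corollary}\label{cor:fpt}
Let $(A,B)$ be an inconsistent pair of conjunctions in which one side has at
most $k$ local variables or at most $k$ inequalities, counted before the
rewriting of Section~\ref{systems}. An interpolating test circuit can be
computed in time $k^{O(k)}\poly(n)$.
\end{corollary}

\begin{proof}
The negation of an interpolant for $(B,A)$ is one for $(A,B)$, so we may
assume that the side is $A$. A circuit that decides $z\in\pi(A)$ for $w$-bit
$z$ is a separator. Given $z$, solve the equalities of $A$, including those
that encode strides, by (F3). The variables $\sigma$ are determined by the
others, so the general solution has at most as many parameters as $A$ has
original local variables. Substitute it into the inequalities. The resulting
matrix has rank at most $k$, and (F3) leaves a system in at most $k$
variables. Kannan's algorithm~\cite{kannan} decides integer feasibility of a
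system of length $L$ in $k$ variables in time $k^{O(k)}\poly(L)$. Turn the
whole computation into a circuit and apply Theorem~\ref{thm:lift}. \qed
\end{proof}

A recent preprint of Luo~\cite[Theorem 1.1]{luo} gives a deterministic
$2^{O(k)}\poly(L)$ algorithm for the same task. With it, the bound becomes
$2^{O(k)}\poly(n)$, which is polynomial for $k=O(\log n)$.

\section{Arbitrary Boolean Structure}\label{boolean}

Boolean structure is handled in~\cite{bkw} by McMillan's
framework~\cite{mcm05}, and the same route is open to us. Let $A$ and $B$ be
sets of clauses over inequalities and strides. Suppose we have a resolution
refutation from these clauses and from {\em lemmas}, that is, valid clauses
over their atoms. The framework assembles an interpolant, with shared
subformulas, from interpolants for the negated lemmas; see
\cite[Algorithm 2.2]{gls}. A negated lemma is a conjunction, since
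$\neg(d\mid t)$ can be written as $1\le t-d\sigma\le d-1$ with a fresh
$\sigma$. Theorem~\ref{thm:main} thus gives an interpolant with finite
quantifiers in time polynomial in the input and this propositional refutation.
The lemmas need no proofs.

In the rest of the section we dispense with the propositional refutation as
well. The formulas $A$ and $B$ are now arbitrary QFP formulas of length at
most $n$, and $z$ has $g\le n$ components. We write $z\approx_\Lambda z'$ if
every term whose coefficients and constant have absolute value at most
$\Lambda$ has the same sign ($-$, $0$ or $+$) at $z$ and at $z'$.

\subsection{Moduli of Models}

The first lemma is a form of the affine witnesses of~\cite{haase}. We include
a proof because we need to compute the modulus.

\begin{lemma}\label{lem:cert}
There is an integer $\Gamma=2^{O(n)}$, depending only on $n$, with the
following property. From a QFP formula $F$ of length at most $n$ and a model
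$(x,z)$ one can compute in polynomial time an integer $1\le d\le\Gamma$ such
that
\[
z'\approx_\Gamma z\ \mbox{ and }\ z'\equiv z\pmod d\quad\mbox{imply}\quad
z'\in\pi(F).
\]
\end{lemma}

We call such a $d$ a {\em modulus of $z$ for $F$}.

\begin{proof}
Record the state of each constraint in the model. For an equality or
inequality, record which of $t\le-1$, $t=0$ and $t\ge1$ holds. For a stride
$e\mid t$, record $t=e\sigma+c$, where $c$ is the current remainder and
$\sigma$ is a fresh variable that we add to $x$. This gives a system
$Mx+Gz+a\le0$ that implies $F$ and is solvable at the given $z$. The bounds of
Section~\ref{systems} hold for it with a suitable $\Delta=2^{O(n)}$.

For a pivot block of $M$, define $x^*(z')$ by
$x^*_\beta=-M_{\alpha\beta}^{-1}(Gz'+a)_\alpha$, padded with zeros. By (F2) we
can find a block for which $x^*(z)$ is a rational solution at $z$. Let
$d=|\det M_{\alpha\beta}|$. By (F4) there is an integer solution $\hat x$ at
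$z$ with $\|\hat x-x^*(z)\|\le\Delta^2$. Consider the affine map
\[
\xi(z')=x^*(z')+\bigl(\hat x-x^*(z)\bigr).
\]
If $z'\equiv z\pmod d$, then $x^*(z')-x^*(z)$ is integral, and so is
$\xi(z')$. The map $d\xi$ has integer coefficients and constants of absolute
value at most $2\Delta^3$. Those of the inequalities
$d\,(M\xi(z')+Gz'+a)\le0$ in $z'$ are therefore bounded by $\Gamma=3\Delta^5$.
These inequalities hold at $z$, hence at every $z'\approx_\Gamma z$. \qed
\end{proof}

Two models on opposite sides that agree on enough inequalities must disagree
modulo a common divisor of their moduli. Put
$\Lambda=\Gamma+n^2\Gamma^3(n\Gamma)^n$.

\begin{lemma}\label{lem:conflict}
Let $(A,B)$ be inconsistent. Let $z'\in\pi(A)$ have modulus $d_A$ for $A$, and
let $z\in\pi(B)$ have modulus $d_B$ for $B$. If $z'\approx_\Lambda z$, then
$z'\not\equiv z\pmod{\gcd(d_A,d_B)}$.
\end{lemma}

\begin{proof}
Suppose that $z'-z=\gcd(d_A,d_B)\,u$ with $u\in\Z^g$. Call a vector $h\in\Z^g$
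with $\|h\|\le\Gamma$ {\em tight} if $|h\cdot z|\le\Lambda$. For tight $h$,
the assumption $z'\approx_\Lambda z$ gives $h\cdot z'=h\cdot z$. Thus $u$ lies
in the common kernel $V$ of the tight vectors. By (F1), $V$ has a basis of
integer vectors $b_j$ of norm at most $(n\Gamma)^n$.

Write $\gcd(d_A,d_B)=pd_A+qd_B$ with integers $p$ and $q$. The vector
$u_1=qd_Bu\in V$ satisfies
\[
u_1\equiv0\pmod{d_B}\qquad\mbox{and}\qquad u_1\equiv z'-z\pmod{d_A}.
\]
Subtract integer multiples of the vectors $d_Ad_Bb_j$ from $u_1$ until its
rational coordinates in the basis $(b_j)$ lie in $[0,d_Ad_B)$. The result is
an integer vector $u_2\in V$ that satisfies the same congruences and has norm
at most $n\Gamma^2(n\Gamma)^n$.

Let $z''=z+u_2$ and $\|h\|\le\Gamma$. If $h$ is tight, then
$h\cdot z''=h\cdot z$. If not, then $|h\cdot z|>\Lambda$ and
$|h\cdot u_2|\le\Lambda-\Gamma$, so $h\cdot z''$ has the sign of $h\cdot z$
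and absolute value above $\Gamma$. Hence
$z''\approx_\Gamma z\approx_\Gamma z'$. Moreover $z''\equiv z\pmod{d_B}$ and
$z''\equiv z'\pmod{d_A}$. So $z''$ lies in both projections, a contradiction.
\qed
\end{proof}

\subsection{Locating a Point}

The relation $\approx_\Lambda$ involves exponentially many terms. The
decomposition of Frank and Tardos~\cite{ft} settles all of them, and it can be
carried out with access to $z$ through inequalities only.

\begin{lemma}\label{lem:locate}
There is a deterministic procedure that runs in time $\poly(n)$ and accesses
$z$ only by testing inequalities, such that any two points giving the same
answers are related by $\approx_\Lambda$.
\end{lemma}

\begin{proof}
Let $e=g+1$, $\varepsilon=1/(3e\Lambda)$ and $Q=2^{e^2}\varepsilon^{-e}$. We
construct vectors $v_1=(z,1),v_2,\ldots$ whose entries are known terms in $z$.
In stage $i$, use comparisons to find an entry of $v_i$ of largest absolute
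value $\mu$, together with its sign. Then $\mu$ is a known term as well. Stop
if $\mu=0$. Otherwise find, by binary search in each coordinate, a rational
vector $a$ with $\|a-v_i/\mu\|\le\varepsilon/Q$. Apply (F5) to $a$ to get
$p_i$ and $q_i$, and set
\[
v_{i+1}=q_iv_i-\mu p_i,\qquad\mbox{so that}\qquad
\|v_{i+1}\|\le2\varepsilon\mu<\frac{\mu}{e\Lambda}\,.
\]
If an entry of $v_i$ is $0$ or $\pm\mu$, then the same entry of $v_{i+1}$ is a
multiple of $\mu$ of absolute value below $\mu$, hence $0$. The support thus
shrinks, and the zero vector is reached after at most $e$ stages. Each stage
multiplies by an integer matrix with entries $O(Q)$. All coefficients
therefore have polynomial length, and the running time is polynomial.

Let $h\in\Z^e$ with $\|h\|\le\Lambda$. Then
$q_i\,h\cdot v_i=\mu\,h\cdot p_i+h\cdot v_{i+1}$ and $|h\cdot v_{i+1}|<\mu$.
It follows that $h\cdot v_1$ has the sign of the first nonzero number among
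the $h\cdot p_i$, and is zero if there is none. The vectors $p_i$ depend only
on the answers. \qed
\end{proof}

\subsection{Interpolation for Arbitrary Formulas}

The procedure $\mbox{\sc Probe}(z)$ maintains a conjunction $F$ of known facts
about $z$.
\begin{enumerate}
\item Run the procedure of Lemma~\ref{lem:locate}, and let $F$ record its
answers.
\item Repeat $\lfloor\log_2\Gamma\rfloor+1$ times:
\begin{itemize}
\item If $A\wedge F$ is unsatisfiable, return $\bot$.
\item Otherwise take the first model $(x',z')$ of $A\wedge F$, with encodings
ordered by length and then lexicographically. Compute a modulus $d$ of $z'$
for $A$ by Lemma~\ref{lem:cert}.
\item If $d>1$, read $\zeta=z\bmod d$ by Lemma~\ref{lem:digits}, and add the
strides $d\mid z_j-\zeta_j$ to $F$.
\end{itemize}
\item Return $\top$.
\end{enumerate}

\begin{theorem}\label{thm:tree}
Every inconsistent pair $(A,B)$ of QFP formulas of length at most $n$ has an
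interpolant that is a test tree of depth $\poly(n)$ with tests of length
$\poly(n)$. The tree depends only on $A$, on $n$ and on the tuple of common
variables. The label of a node can be computed from the answers leading to it
in polynomial time with an NP oracle.
\end{theorem}

\begin{soundness}
{\sc Probe} is deterministic and accesses $z$ only through tests, so its runs
form a test tree. It does not refer to $B$. The input $z$ satisfies $F$ at all
times. If $z\in\pi(A)$, then $A\wedge F$ is always satisfiable and the result
is $\top$.

Let $z\in\pi(B)$, and let $d_B\le\Gamma$ be a modulus of $z$ for $B$. Let $L$
be the least common multiple of the moduli chosen so far, initially $1$.
Consider a round that does not return $\bot$. Its point $z'$ satisfies $F$, so
$z'\approx_\Lambda z$ and $z'\equiv z\pmod L$. By Lemma~\ref{lem:conflict},
$\gcd(d,d_B)$ does not divide $L$. After the round it does, so the round
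replaces $\gcd(L,d_B)$ by a proper multiple. Since $\gcd(L,d_B)\le\Gamma$,
this happens at most $\lfloor\log_2\Gamma\rfloor$ times. Some round therefore
returns $\bot$.
\end{soundness}

\paragraph{Time complexity}
Step 1 takes polynomial time. Step 2 has $O(n)$ rounds, each with $O(n^2)$
tests of length $O(n)$. Hence the depth of the tree and the length of $F$ are
polynomial. A satisfiable QFP formula has a model of polynomial
length~\cite{sb,schrijver}, so an NP oracle decides $A\wedge F$ and finds its
first model by prefix search. \qed

\section{Comparison with Quantifier Elimination}\label{qe}

The projection $\pi(A)$ is always an interpolant. Two elementary examples show
that it meets none of our bounds, even in the same output formats. The first
counts facets. For $m\ge2$, let
\[
A_{k,m}\;:=\;x_1+\cdots+x_k\le0\ \wedge\bigwedge_{i\le k,\ j\le m}z_{ij}\le x_i .
\]

\begin{proposition}
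Every test circuit or formula with finite quantifiers that defines
$\pi(A_{k,m})$ contains at least $m^k$ equalities and inequalities.
\end{proposition}

\begin{proof}
The projection is given by $\sum_i\max_jz_{ij}\le0$. The $m^k$ linear forms
$f_\gamma=\sum_iz_{i\gamma(i)}$, for maps $\gamma$ from $\{1,\ldots,k\}$ to
$\{1,\ldots,m\}$, are pairwise non-parallel. Suppose that a definition has
fewer equalities and inequalities, and collect their nonzero linear parts $h$
in $z$. Some $f_\gamma$ is parallel to none of them. The conditions
$z_{i\gamma(i)}>z_{ij}$ for $j\ne\gamma(i)$ define a nonempty relatively open
cone in the hyperplane $f_\gamma=0$. It contains an integer point $v$ at which
no $h$ vanishes.

Let $Q$ be the product of all moduli in the definition. Compare $Nv$ with the
point obtained from it by adding $Q$ to $z_{1\gamma(1)}$. For large $N$, the
two points agree on every constraint and test, for all values of the finitely
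quantified variables. The first is in the projection and the second is not.
\qed
\end{proof}

With $m=2$ this rules out the bound of Theorem~\ref{thm:main} for projections,
and with growing $m$ it rules out that of Corollary~\ref{cor:fpt}. The second
example rests on a large period, as does the lower bound in~\cite{haase}. Let
$A_\ell$ have the single common variable $z$ and be the conjunction of
$u_0=b_0=0$, $b_\ell\ge2$, $z=u_\ell$ and, for $0\le j<\ell$,
\[
(u_{j+1}=2u_j\wedge b_{j+1}=2b_j)\ \vee\
(u_{j+1}=2u_j+x\wedge b_{j+1}=2b_j+1).
\]
This formula has length $O(\ell\log\ell)$.

\begin{proposition}
Every test tree that defines $\pi(A_\ell)$ has a path whose tests have total
length $\Omega(2^\ell)$.
\end{proposition}

\begin{proof}
By induction $u_j=b_jx$, so $z\in\pi(A_\ell)$ exactly if $z$ has a divisor $b$
with $2\le b<2^\ell$. Choose $z$ above all thresholds of the inequalities in
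the tree and congruent to $1$ modulo every prime below $2^\ell$. It is
rejected. Let $Q$ be the product of the moduli on its path. All numbers $z+jQ$
with $j\ge0$ follow the same path. If a prime $p<2^\ell$ did not divide $Q$,
one of them would be a multiple of $p$ and would be wrongly rejected. So all
these primes divide $Q$, and Chebyshev's bound gives $\log Q=\Omega(2^\ell)$.
\qed
\end{proof}

\section{Conclusion}

For conjunctions of equalities, inequalities and strides, an interpolant with
finite quantifiers can be computed in polynomial time without any refutation.
One linear term and one modulus capture all that matters about the
unboundedness of the integers. What remains is propositional interpolation,
and every upper bound for that problem carries over to test circuits with a
polynomial change of the input length. For arbitrary QFP formulas,
polynomially many adaptively chosen tests tell the two sides apart, although
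exact projection may need tests of exponential total length.

We have not implemented these constructions. The modulus and the bit width are
worst-case values, and smaller ones will often suffice, as in
Example~\ref{ex:one}.

\end{document}
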